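# The sample size of SampleSearch on Latin squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies how many samples SampleSearch needs to count the Latin squares of order $n$, as $n\to\infty$. We use one variable per cell, a static ordering and exact backtrack-free weights. For orderings that sweep the square from one corner to the opposite one, the uniform proposal has a sharp threshold at $\exp((1/4+o(1))\,n\ln^2 n)$ samples. The threshold stays the same when search is replaced by forward checking with rejection, and no proposal with at most $\sqrt n$ parents per cell lowers it. For the row-by-row ordering we find the exact tradeoff: if the parents of each cell must avoid $h$ rows, the best threshold is $\exp(\frac14 n\ln^2h+o(n\ln^2n))$. Finally, for every ordering and every proposal with at most $n^{2/5}$ parents per cell, the weights have relative variance $\exp(\Omega(n\ln^2n))$.

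*Keywords:* Importance sampling; Model counting; Backtrack-free distribution; Latin squares; Lower bounds

## 1. Introduction

This paper examines how much importance sampling can gain from search. The SampleSearch scheme of Gogate and Dechter [1] backtracks when it meets an inconsistency, so that every sample is a solution. They showed that it samples from the *backtrack-free distribution*, which yields an unbiased estimate of the number of solutions. Their analysis does not say how many samples are required, or how far a better proposal or variable ordering could reduce that number.

We study these questions for Latin squares, the first benchmark family of [1]. The family looks favorable to the scheme. The reported estimates are accurate up to order 11, and in the row-by-row ordering global consistency is only a bipartite matching test. We obtain three asymptotic results for the encoding with one variable per cell, static orderings and exact weights.

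First, along any *sweep ordering* (by rows, by columns or by diagonals, for example), $\exp((1/4+o(1))n\ln^2n)$ samples are necessary and sufficient for the uniform proposal. Below this threshold the estimate is, with high probability, a vanishing fraction of the true count. Forward checking alone achieves the constant $1/4$. Complete search does not improve it, even together with the best proposal having $\sqrt n$ parents per cell (Theorem 1). By comparison, the proposals of [1] have a bounded number of parents.

Second, we determine what a proposal must read in order to do better in the row-by-row ordering. If each cell ignores $h$ rows, the optimal exponent is $\frac14n\ln^2h+o(n\ln^2n)$, and an explicit proposal attains it (Theorem 2). Thus reading 99% of the rows leaves the leading term intact, while reading all of them removes it.

Third, reordering the cells cannot change the order of magnitude of the Kullback–Leibler divergence. For every ordering and every proposal with at most $n^{2/5}$ parents per cell, the divergence is $\Omega(n\ln^2n)$. Bounded relative mean squared error therefore requires $\exp(\Omega(n\ln^2n))$ samples (Theorem 3).

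Counting by sequential sampling along a search tree was studied by Knuth [2]. Chatterjee and Diaconis [3] showed that the divergence governs the sample size when the log weight is concentrated, and we use their truncation argument. Exponential lower bounds are known for specially chosen contingency tables [4], and sharp sample sizes for matchings in certain banded graphs [5]. The closest work is that of Alimohammadi et al. [6]. They proved a polynomial sample bound for perfect matchings in bipartite graphs of minimum degree above $(1/2+\lambda)n$, and applied their sampler to Latin squares experimentally. Their proposal uses matrix scaling, following Beichl and Sullivan [7]. Our improved proposal amounts to a single scaling step.

Random Latin squares have also been compared with simpler random models at a cost of $\exp(O(n\ln^2n))$ [8,9]. This factor is the gap between the classical permanent bounds [10]. Those comparisons are upper bounds, whereas we show that SampleSearch really pays such a factor. We know of no earlier superpolynomial lower bound for SampleSearch on this family. Our entropy calculations build on those of Radhakrishnan [11] and Linial and Luria [12].

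Section 2 fixes the model and collects standard tools. Section 3 approximates the conditional distribution of a cell given the earlier ones. Section 4 treats sweep orderings, Section 5 treats arbitrary orderings, and Section 6 concludes. Three supporting propositions are proved in Appendix A.

## 2. Preliminaries and background

We write $\ell=\ln n$. Asymptotic estimates are uniform over cells, orderings and proposals, and $o_P(1)$ denotes convergence to zero in probability. An event is *negligible* if its probability is $e^{-\Omega(\ell^2)}$. Such events do not affect our estimates for expectations of polynomially bounded quantities. Vector norms are Euclidean unless marked otherwise.

### 2.1. Latin squares as a constraint network

A Latin square is an $n\times n$ array in which each symbol of $[n]$ occurs once in every row and every column. Let $Z$ be the number of Latin squares and let $X$ be a uniformly random one. Rows and columns are called *lines*. Fix an ordering of the cells. The *past* of a cell $c$ consists of the entries of $X$ in the earlier cells.

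**Definition 1** *(Counts and domains).* The *column count* $a=a_c$ is the number of cells in the column of $c$ that do not precede $c$, including $c$ itself. The *row count* $b=b_c$ is defined likewise, and $\mu=\mu_c=ab/n$. The *domain* $A=A_c$ is the set of symbols not used earlier in the row or column of $c$. We denote by $p_c$ the distribution of $X_c$ given the past. Its support $G=G_c\subseteq A$ is the set of *globally consistent* symbols.

**Definition 2** *(Sweep ordering).* An ordering is a *sweep* if each cell $(r,k)$ comes after $(r+1,k)$ and $(r,k+1)$, whenever these exist. The cell in row $a$ and column $b$ then has counts $a$ and $b$. The *row-by-row ordering* is the sweep that completes row $n$, then row $n-1$, and so on.

### 2.2. SampleSearch and its sample size

A *proposal* gives each cell a fixed set $Y_c$ of earlier cells, called its *parents*, and a distribution $Q_c$ on symbols that is positive on $G_c$. We allow $Q_c$ to be an arbitrary function of the parent entries $X_{Y_c}$ and of the domain $A_c$.

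By [1, Theorem 1], SampleSearch draws each entry from $q_c$, the normalized restriction of $Q_c$ to $G_c$. A sample $x$ has weight $w(x)=\prod_c q_c(x_c)^{-1}$, and $\widehat Z_N$ is the mean weight of $N$ independent samples. The *forward-checking sampler* restricts $Q_c$ to $A_c$ instead, and returns weight zero at a dead end. On every Latin square its weight is at least the SampleSearch weight.

For either sampler put $\rho=w(X)/Z$. We call $\mathbb E\ln\rho$ the *divergence* of the sampler. For SampleSearch it equals $\sum_c\mathbb E\,\mathrm{KL}(p_c\|q_c)$.

**Definition 3** *(Threshold).* Let $T=T(n)$. A sampler *needs $e^T$ samples* if, for every fixed $\varepsilon>0$, we have $\widehat Z_N/Z\to0$ in probability whenever $\ln N\le T-\varepsilon n\ell^2$. It has *threshold $e^T$* if, in addition, $\widehat Z_N/Z\to1$ in probability whenever $\ln N\ge T+\varepsilon n\ell^2$.

**Proposition 1.** *Let $0\le T=O(n\ell^2)$. If $\Pr(\ln\rho<T-\varepsilon n\ell^2)\to0$ for every $\varepsilon>0$, then the sampler needs $e^T$ samples. If also $\mathbb E\ln\rho\le T+o(n\ell^2)$, then it has threshold $e^T$.*

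**Proof.** We follow [3]. A sample has $w>\lambda Z$ with probability at most $1/\lambda$. The truncated weight $(w/Z)\mathbf 1\{w\le\lambda Z\}$ has mean $\Pr(\rho\le\lambda)$ and variance at most $\lambda$. Hence
$$\Pr(\widehat Z_N\ge\eta Z)\le \frac N\lambda+\frac{\Pr(\rho\le\lambda)}\eta,\qquad \mathbb E\Big|\frac{\widehat Z_N}Z-1\Big|\le\sqrt{\frac\lambda N}+2\Pr(\rho>\lambda).$$
Taking $\ln\lambda=T-\varepsilon n\ell^2/2$ proves the first claim.

For the second, the negative part of $\ln\rho$ has mean at most $\mathbb E[1/\rho]\le1$. The first hypothesis therefore gives $\mathbb E(T-\ln\rho)^+=o(n\ell^2)$, and the second then gives $\mathbb E(\ln\rho-T)^+=o(n\ell^2)$. Take $\ln\lambda=T+\varepsilon n\ell^2/2$ and apply Markov's inequality. □

### 2.3. Counting and concentration

The Egorychev–Falikman theorem implies $Z\ge(n!)^{2n}/n^{n^2}$ [10, Chapter 17]. The counts along each line run through $1,\dots,n$, so for every ordering
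$$\sum_c\ln\mu_c\le\ln Z.\tag{1}$$

Let $\pi$ be a uniform permutation of $[m]$ and let $F=\sum_i t_{i\pi(i)}$, where $t_{ij}\in[0,1]$. By [13] and [14, Proposition 1.1] respectively,
$$\operatorname{Var}F\le\frac{1}{m-1}\sum_{i,j}t_{ij}^2,\qquad \Pr(|F-\mathbb EF|\ge s)\le2\exp\Big(-\frac{s^2}{4\mathbb EF+2s}\Big).\tag{2}$$
One example is $\mathrm{Hyp}(n,a,b)$, the intersection size of independent uniform subsets of $[n]$ of sizes $a$ and $b$. Its mean is $ab/n$, and its variance $ab(n-a)(n-b)/(n^2(n-1))$ is at most its mean. We also use the standard inequality
$$\sum_\sigma\big(\sqrt{p(\sigma)}-\sqrt{q(\sigma)}\big)^2\le\mathrm{KL}(p\|q).\tag{3}$$

The law of $X$ is invariant under permutations of rows, columns and symbols. In particular, the cells holding a given symbol form a uniform permutation matrix. Also, given $X_c$, the later symbols in the row of $c$ and those in its column form independent uniform subsets of the other $n-1$ symbols. Thus $|A|$ has the law of $1+\mathrm{Hyp}(n-1,a-1,b-1)$, which is the size-biased version of $\mathrm{Hyp}(n,a,b)$. Consequently,
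$$\mu\le\mathbb E|A|\le\mu+1,\qquad\mathbb E\big[1/|A|\big]\le1/\mu.\tag{4}$$

## 3. Approximating the conditional distributions using corner counts

Throughout Sections 3 and 4 the ordering is a sweep.

**Definition 4** *(Corner count and corrected proposal).* For $c=(a,b)$, let $C(\sigma)$ be the number of occurrences of $\sigma$ in $[a]\times[b]$. The *corrected proposal* gives $\sigma$ probability proportional to $1/\max(1,C(\sigma))$. Its restriction to $A$ is
$$R_c(\sigma)=\frac1{S\,C(\sigma)},\qquad S=\sum_{\sigma\in A}\frac1{C(\sigma)}.$$

The corner count can be computed from the past. It equals $a+b-n$ plus the number of occurrences of $\sigma$ in the cells $(r,k)$ with $r>a$ and $k>b$. These cells are the parents of the corrected proposal.

Put $\Lambda=\ell^6$ and $\delta=\ell^{-2}$.

**Definition 5** *(Regular and blind cells).* A cell $(a,b)$ is *regular* if $\mu\ge\Lambda$ and $a,b\le n/\Lambda$. Call a row *hidden* if it is not row $a$ and contains no parent of the cell. A regular cell is *blind* if, possibly after transposing the square, at least $a\Lambda/2$ rows are hidden, including at least $(1-\delta)a$ of the rows $1,\dots,a-1$.

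A regular cell with no parents is blind. We will need two sums. For $1\le h\le n$,
$$\sum_{\text{regular},\ a\le h}\frac1{2\mu}=\frac n4\ln^2h+O(n\ell\ln\ell),\qquad\sum_{\text{not regular}}\ln\Big(1+\frac1\mu\Big)=O(n\ell\ln\ell).\tag{5}$$
For the first sum, regular cells lie in the rows $\Lambda^2\le a\le n/\Lambda$, and in such a row they have $\sum 1/b=\ln a+O(\ln\Lambda)$. For the second, the cells of row $a$ with $\mu<\Lambda$ contribute at most $(n/a)\int_0^\Lambda\ln(1+1/x)\,dx=O((n/a)\ln\Lambda)$. The cells with $\max(a,b)>n/\Lambda$ have $\sum1/\mu=O(n\ell\ln\Lambda)$.

Define $d\in\mathbb R^A$ by $d_\sigma=(C(\sigma)-\mu)/\mu$, and let $\bar d$ be the average of its coordinates. By (2), outside a negligible event a regular cell satisfies
$$|A|=\mu+O(\ell\sqrt\mu),\qquad\|d\|_\infty=O(\ell/\sqrt\mu)=O(\delta).\tag{6}$$
Then $\mu/C(\sigma)=1-d_\sigma+O(\ell^2/\mu)$, and so
$$S-1=\frac{|A|-\mu}\mu-\bar d+O(\ell^2/\mu),\qquad |A|R_c(\sigma)-1=-d_\sigma+\bar d+O(\ell^2/\mu).\tag{7}$$

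The next proposition says that $d$ is nearly a unit vector, and that a blind cell cannot predict its direction. It is proved in Appendix A.

**Proposition 2.** *At a blind cell, $\|d\|=1+o_P(1)$. If $v\in\mathbb R^A$ is a function of $(A,X_{Y_c})$ and $\|v\|\le1$, then $\mathbb E\langle v,d\rangle^2=O(\delta)$.*

Taking no parents and a constant vector $v$, we obtain for every regular cell
$$\mathbb E\big[|A|\,\bar d^{\,2}\big]=O(\delta).\tag{8}$$

**Proposition 3.** *At every cell, both $\mathbb E\ln|A|$ and $-\mathbb E\ln R_c(X_c)$ are at most $\ln(\mu+1)$. At a regular cell,*
$$\mathbb E\ln|A|\le\ln\mu+\frac{1+O(\delta)}{2\mu},\qquad-\mathbb E\ln R_c(X_c)\le\ln\mu+O\Big(\frac1{\ell\mu}\Big).$$
*Consequently,*
$$\sum_c\mathbb E\,\mathrm{KL}(p_c\|R_c)=O(n\ell\ln\ell).\tag{9}$$

**Proof.** The other occurrences of the symbol $X_c$ form a uniform permutation matrix of order $n-1$. Hence $C(X_c)$ has the same law as $|A|$, and
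$$-\mathbb E\ln R_c(X_c)=\mathbb E\ln|A|+\mathbb E\ln S.$$

We claim that $\mathbb ES=1$. For $j\le b$, let $S_j$ be the sum of $1/C(\sigma)$ over the symbols $\sigma\in\{X_{a1},\dots,X_{ab}\}\cap\{X_{1j},\dots,X_{aj}\}$. Then $S_b=S$, and the $S_j$ have equal means by column symmetry. Each of the $b$ symbols $X_{a1},\dots,X_{ab}$ contributes exactly 1 to $\sum_jS_j$, which proves the claim. Jensen's inequality and (4) now give the bounds for general cells.

Let the cell be regular and put $y=|A|/\mu-1$. We have $0\le\mathbb Ey\le1/\mu$ and $\mathbb Ey^2=(1+O(1/\Lambda))/\mu$, and $y=O(\delta)$ outside a negligible event. The inequality $\ln(1+y)\le y-y^2/2+y^3/3$ gives the bound on $\mathbb E\ln|A|$.

Restrict the three terms of $S-1$ in (7) to the event (6). The first has $L^2$ norm $(1+O(1/\Lambda))/\sqrt\mu$. The other two have $L^2$ norm $O(1/(\ell\sqrt\mu))$, by (8) and $\mu\ge\ell^6$. The quantity $S-1-\ln S$ is always nonnegative, and it equals $(1+O(\delta))(S-1)^2/2$ on that event. Therefore
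$$-\mathbb E\ln S=\mathbb E[S-1-\ln S]\ge\frac{1-O(1/\ell)}{2\mu},$$
which gives the second bound.

Finally, the left side of (9) equals $-\sum_c\mathbb E\ln R_c(X_c)-\ln Z$. Apply (1) and (5). □

**Example 1.** If $b$ is chosen uniformly from $[n]$, then $1+\mathrm{Hyp}(n-1,a-1,b-1)$ is uniform on $[a]$. The uniform forward-checking sampler thus has divergence exactly $\sum_a(n/a)\ln a!-\ln Z$, which is the slack in Bregman's upper bound on $\ln Z$. For $n=11$ we have $Z\approx7.77\times10^{47}$ [15], and the divergence is only about 9.2. Accurate estimates at small orders are therefore consistent with our results.

The proof of (9) also bounds the slack in (1) by $O(n\ell\ln\ell)$. Enumeration is an active subject (see, e.g., [16]), and we claim no record for it. What we need is the information that (9) gives about individual cells.

## 4. The sample size along sweep orderings

**Theorem 1** *(Main result). Along any sweep ordering, SampleSearch with at most $\sqrt n$ parents per cell needs $\exp(\frac14n\ln^2n)$ samples. With the uniform proposal, both SampleSearch and the forward-checking sampler have threshold $\exp(\frac14n\ln^2n)$.*

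**Theorem 2** *(Tradeoff). Use the row-by-row ordering and let $h=h(n)\in[n]$. If each parent set meets at most $n-h$ rows, then SampleSearch needs $\exp(\frac14n\ln^2h)$ samples. The proposal that is corrected in the rows $a\ge h$ and uniform in the rows $a<h$ satisfies this restriction and has threshold $\exp(\frac14n\ln^2h)$.*

Both theorems rest on two propositions. Fix $t\in(0,1/5)$ and put
$$\Phi_c=1-\sum_\sigma p_c(\sigma)^{1-t}q_c(\sigma)^t\in[0,1).$$
Call a cell *accurate* if $\mathrm{KL}(p_c\|R_c)\le1/(\mu\sqrt\ell)$, and *cheap* if $\Phi_c<t(1-5t)/(2\mu)$. Both events are determined by the past.

**Proposition 4.** *The probability that a given blind cell is both accurate and cheap is $o(1)$.*

**Proof.** We work on the event that the cell is accurate. Define the vectors $x=|A|p_c-1$ and $z=|A|R_c-1$ in $\mathbb R^A$. By (6)–(8), both $\|z+d\|$ and $\|z\|_\infty$ are $o_P(1)$. By (3),
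$$\sum_{\sigma\in A}\big(\sqrt{1+x_\sigma}-\sqrt{1+z_\sigma}\big)^2\le\frac{|A|}{\mu\sqrt\ell}=o_P(1).$$
It follows that
$$\|x+d\|=o_P(1),\qquad\|x\|_\infty=o_P(1).\tag{10}$$
We may thus assume $\|x\|_\infty\le t/2$. Then $p_c$ is positive on all of $A$, so $G=A$ and search prunes nothing at this cell.

Let $y_\sigma=|A|Q_c(\sigma)/Q_c(A)-1$. This vector is a function of $(A,X_{Y_c})$. Since $G=A$, we have $|A|\Phi_c=\sum_{\sigma\in A}g(x_\sigma,y_\sigma)$, where
$$g(\alpha,\beta)=(1-t)(1+\alpha)+t(1+\beta)-(1+\alpha)^{1-t}(1+\beta)^t.$$
As a function of $\beta$, this is convex, with minimum value 0 at $\beta=\alpha$. For $|\alpha|,|\beta|\le t$ its second derivative satisfies
$$t(1-t)(1+\alpha)^{1-t}(1+\beta)^{t-2}\ge t(1-t)^4\ge t(1-4t)=:\kappa.$$
Let $I=\{\sigma:|y_\sigma|\le t\}$. Then $g(x_\sigma,y_\sigma)\ge\kappa(x_\sigma-y_\sigma)^2/2$ on $I$, and $g(x_\sigma,y_\sigma)\ge\kappa t^2/8$ outside $I$.

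If $|A\setminus I|\ge4/t^2$, then $|A|\Phi_c\ge\kappa/2$. Otherwise consider $v=y\mathbf 1_I/\|y\mathbf 1_I\|$, with $v=0$ if the denominator vanishes. This vector is again a function of $(A,X_{Y_c})$. By Proposition 2 and (10),
$$\|(x-y)\mathbf 1_I\|^2\ge\|x\mathbf 1_I\|^2-\langle x,v\rangle^2\ge\|x\|^2-\frac4{t^2}\|x\|_\infty^2-\langle x,v\rangle^2=1-o_P(1).$$
In both cases $\Phi_c\ge(1-o_P(1))\kappa/(2\mu)$, and $\kappa>t(1-5t)$. □

**Proposition 5.** *Let $T=\sum_{\mathrm{blind}}1/(2\mu)$. For either sampler and every $\varepsilon>0$, we have $\Pr(\ln\rho<T-\varepsilon n\ell^2)\to0$.*

**Proof.** It suffices to treat SampleSearch, whose weights are smaller. By Proposition 4, Markov's inequality, (5) and (9),
$$\mathbb E\sum_{\text{blind and cheap}}\frac1\mu\le o(1)\sum_{\text{regular}}\frac1\mu+\sqrt\ell\sum_c\mathbb E\,\mathrm{KL}(p_c\|R_c)=o(n\ell^2).$$
Hence $\sum_c\Phi_c\ge t(1-5t)T-o_P(1)\,n\ell^2$. Now consider the product
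$$\prod_c\frac{(q_c(X_c)/p_c(X_c))^t}{1-\Phi_c}=\frac{\rho^{-t}}{\prod_c(1-\Phi_c)}.$$
Each factor has conditional mean 1 given the past. The product is therefore at most $n$ with probability at least $1-1/n$, and in that case $t\ln\rho\ge\sum_c\Phi_c-\ell$. Since $T=O(n\ell^2)$, a sufficiently small fixed $t$ gives the claim. □

**Proof of Theorem 1.** Consider a regular cell. After transposing if necessary, $a\ge b$, so $a\ge\sqrt{n\Lambda}=\sqrt n\,\ell^3$. At most $\sqrt n+1\le\delta a$ rows fail to be hidden, and at least $n/2\ge a\Lambda/2$ rows are hidden. Thus every regular cell is blind, and the lower bound follows from (5) and Propositions 1 and 5.

For the uniform proposal, either sampler has divergence at most $\sum_c\mathbb E\ln|A_c|-\ln Z$. By Proposition 3, (1) and (5), this is at most $\frac14n\ell^2+O(n\ell\ln\ell)$. Proposition 1 gives the threshold. □

**Proof of Theorem 2.** In the row-by-row ordering no parent of $(a,b)$ lies in the rows $1,\dots,a-1$, and at least $h-1$ rows are hidden. Every regular cell with $a\le h/\Lambda$ is therefore blind. By (5), these cells have $\sum1/(2\mu)=\frac14n\ln^2h+O(n\ell\ln\ell)$, and the lower bound follows as before.

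The parents of the corrected proposal at $(a,b)$ meet at most $n-a$ rows, so the stated proposal is admissible. By Proposition 3, (1) and (5), its divergence is at most $\frac14n\ln^2h+O(n\ell\ln\ell)$. Apply Proposition 1. □

The trace-based estimate $\widetilde Z^L_N$ never exceeds $\widehat Z_N$ [1, Theorem 2]. Both lower bounds therefore hold for it too.

## 5. A lower bound for arbitrary orderings

In a general ordering the past need not determine the corner counts, and we cannot show that search prunes nothing. We show instead that it prunes too little to imitate a bias that is present in $p_c$.

**Theorem 3.** *There is a constant $\gamma>0$ with the following property for all large $n$. For every static ordering and every proposal with at most $n^{2/5}$ parents per cell, SampleSearch has divergence at least $\gamma n\ln^2n$. Consequently,*
$$\mathbb E\big(\widehat Z_N/Z-1\big)^2\ge\frac{\exp(\gamma n\ln^2n)-1}N.$$

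By the proof of Theorem 1, the divergence bound is optimal up to the constant. Put $D=\lceil n^{0.96}\rceil$, and call a cell *heavy* if both its counts exceed $D$. We need three propositions.

**Proposition 6.** *For every ordering, $\sum_{\mathrm{heavy}}\mathbb E\big[1-|G_c|/|A_c|\big]=O(n^2\ell^2/D)$.*

**Proof.** We construct a second ordering, whose quantities carry primes. Run through the given ordering, and call a line *light* once at most $D$ of its cells remain in that ordering. Whenever a line becomes light, immediately assign those of its unassigned cells whose other line is already light, in uniformly random order. Skip these cells when their original turn comes. If a row and a column become light together, treat the row first; their common cell has just been assigned.

No cell is moved while one of its lines is not light. For a heavy cell, therefore, $A'_c=A_c$. Its past has only grown, so $G'_c\subseteq G_c$.

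The chain rule for entropy gives $\ln Z\le\sum_c\mathbb E\ln|G'_c|$. By (1) and (4), $\sum_c\mathbb E\ln|A'_c|\le\ln Z+\mathbb E\sum_c1/\mu'_c$. Since $1-x\le\ln(1/x)$, the sum in the proposition is at most $\mathbb E\sum_c1/\mu'_c$.

An unmoved cell lies in a line that is not yet light, so one of its new counts exceeds $D$. For a cell moved in a batch of size $s$, its count along the line of the batch is uniform on $\{D-s+1,\dots,D\}$. In either case the reciprocal of this count has mean at most $(1+\ell)/D$, and the other count is not random. The reciprocals of these other counts sum to at most $2n(1+\ell)$. Thus $\mathbb E\sum_c1/\mu'_c\le2n^2(1+\ell)^2/D$. □

Let $c$ be a heavy cell in row $r$. For a column $j$, let $L_j$ be the set of symbols not used in that column before $c$. Its size $a_j$ is not random. Put $\pi_j=(a_j-1)/(n-1)$. Let $J$ be the set of columns $j$ such that $(r,j)$ comes after $c$ and $a_j>D$. Define
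$$f_c(\sigma)=\frac1b\sum_{j\in J}\Big(\frac{\mathbf 1\{\sigma\in L_j\}}{\pi_j}-1\Big),\qquad\omega_c=\frac1{b^2}\sum_{j\in J}\frac1{\pi_j}.$$
The function $f_c$ is determined by the past. Let $\omega_c^\top$ be the analogue of $\omega_c$ with rows and columns interchanged. The following two propositions are proved in Appendix A.

**Proposition 7.** *Let $c$ be heavy and let $\tau$ be drawn uniformly from $A_c$. Then $\mathbb Ef_c(X_c)=0$ and $\mathbb Ef_c(\tau)\ge(1-1/\mu)\,\omega_c-O(1/a+1/b)$.*

**Proposition 8.** *For every ordering, $\sum_{\mathrm{heavy}}(\omega_c+\omega_c^\top)=\Omega(n\ell^2)$.*

**Proof of Theorem 3.** All sums over $c$ below range over heavy cells. By Proposition 8, after transposing if necessary, $W=\sum_c\omega_c=\Omega(n\ell^2)$.

*Replacing the proposal.* Let $q_c^*$ be the distribution of $X_c$ given $(A_c,G_c,X_{Y_c})$. Since $q_c$ is a function of these data, $\mathbb E\,\mathrm{KL}(p_c\|q_c)\ge\mathbb E\,\mathrm{KL}(p_c\|q^*_c)$. It suffices to bound $\Delta=\sum_c\mathbb E\,\mathrm{KL}(p_c\|q_c^*)$ from below.

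Let $P$ be the set of symbols held by the parents. By symbol symmetry, $q^*_c$ is constant on $G\setminus P$. Its total variation distance from the uniform distribution on $A$ is therefore at most
$$e_c=q_c^*(P)+|P|/|A|+\big(1-|G|/|A|\big).$$
We have $\mathbb Eq^*_c(P)=\Pr(X_c\in P)\le n^{2/5}/(n-1)$, and $\sum_c1/\mu=O(n^2\ell/D)$. Together with (4) and Proposition 6, this gives $\sum_c\mathbb Ee_c=O(n^{1.44}\ell)$.

*The size of $f_c$.* Put $\theta=n/D^2\le n^{-0.92}$. For a fixed symbol $\sigma$, the quantity $f_c(\sigma)+|J|/b$ is a permutation sum with entries in $[0,\theta]$, and $\mathbb Ef_c(\sigma)=O(1/D)$. By (2), $\|f_c\|_\infty=O(\ell\sqrt\theta)$ outside a negligible event. Thus replacing the uniform distribution on $A$ by $q_c^*$ changes the summed means of $f_c$, and of $f_c^2$, by $O(n^{1.44}\ell^2\sqrt\theta)=o(n)$.

Next condition on the positions of $\sigma$ in the row and the column of $c$. Its other positions form a uniform permutation matrix of order at least $n-2$. By (2), the conditional variance of $f_c(\sigma)$ is at most
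$$\frac1{n-3}\sum_{j\in J}\frac{a_j}{b^2\pi_j^2}\le2\omega_c.$$
The conditional mean is $O(\theta)$. Indeed, the column holding $\sigma$ in row $r$ contributes at most $\theta$ in absolute value, and every other $j\in J$ has $\sigma\in L_j$ with probability $\pi_j(1+O(1/D))$.

Hence $\mathbb Ef_c(X_c)^2\le2\omega_c+O(\theta^2)$. Since $\mathbb E|A|\le\mu+1$, and $|A|\ge\mu/2$ outside a negligible event, we also get $\mathbb Ef_c(\tau)^2\le6\omega_c+O(\theta^2)$.

*Comparing the means.* Write $p[f]$ for the mean of $f$ under $p$. Proposition 7, the bound $\sum_c(1/a+1/b)=O(n\ell)$ and the estimates above give, for large $n$,
$$\sum_c\mathbb E\big(q_c^*[f_c]-p_c[f_c]\big)\ge\frac W2,\qquad\sum_c\mathbb E\big(q_c^*[f_c^2]+p_c[f_c^2]\big)\le9W.$$
By Cauchy–Schwarz and (3), $(q[f]-p[f])^2\le2\,\mathrm{KL}(p\|q)\,(q[f^2]+p[f^2])$. Applying Cauchy–Schwarz again, over cells and pasts, gives $W^2/4\le18\,\Delta W$. So $\Delta\ge W/72$.

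Finally, the second moment of $w/Z$ under the sampler is $\mathbb E\rho\ge\exp(\mathbb E\ln\rho)$. This gives the bound on the mean squared error. □

## 6. Conclusion

We located the sample size of SampleSearch on Latin squares along sweep orderings. The leading term comes from small differences between the probabilities of symbols that are all globally consistent, which is why search does not reduce it. The differences are governed by the corner counts. A proposal that reads these counts removes the leading term, and in the row-by-row ordering Theorem 2 gives the exact price of reading fewer rows.

Two limitations remain. Theorem 3 concerns divergence and mean squared error, and its constant is small. We have not shown that every ordering needs $\exp(\frac14n\ln^2n)$ samples in the sense of Definition 3. Also, the experiments of [1] use normalized squares, a Boolean encoding and w-cutset sampling. Our theorems do not cover these variants, nor dynamic variable orderings.

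## Appendix A. Proofs

**Proof of Proposition 2.** Transpose if necessary. Let $m\ge a\Lambda/2$ be the number of hidden rows and put $s=mb/n\ge\Lambda\mu/2$. Regard the contents of the hidden rows as an unordered set $\mathcal H$ of permutations, and define three kinds of subsets:

- $I_\sigma$ consists of the rows that have $\sigma$ among their first $b$ entries;
- $B$ consists of the rows whose $b$-th entry belongs to $\{X_{a1},\dots,X_{ab}\}$;
- $K$ consists of the rows placed in positions $1,\dots,a-1$.

Let $\mathcal F$ record the rows that are not hidden, the set $\mathcal H$, and the set $K\cap B$. Then $\mathcal F$ determines $A$ and $X_{Y_c}$. By row symmetry, given $\mathcal F$, the set $K\setminus B$ is a uniform subset of $\mathcal H\setminus B$ of a known size $k$. Put $m'=|\mathcal H\setminus B|$ and $\alpha=k/m'$.

*A typical event.* Outside a negligible event, for all symbols $\sigma\ne\sigma'$,
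$$|A|=(1+O(\delta))\mu,\quad|I_\sigma|=(1+O(\delta))s,\quad|B|\le2s,\quad|I_\sigma\cap I_{\sigma'}|=O(s/\Lambda).\tag{11}$$
The first three estimates are hypergeometric tail bounds. For the last, condition on $X$ up to column permutations. Each hidden row defines an edge joining the columns in which it has $\sigma$ and $\sigma'$. These edges form a loopless multigraph of maximum degree at most two, which is a union of three matchings. A uniform set of $b$ columns contains at least $j$ edges of one matching with probability at most
$$\binom mj(b/n)^{2j}\le\Big(\frac{es}{\Lambda j}\Big)^j.$$
Taking $j=\lceil e^2s/\Lambda\rceil\ge\Lambda$ proves the estimate.

The event (11) is determined by $\mathcal F$. On it we have $|K\cap B|\le|A|=O(a/\Lambda)$ and $m'=(1-O(1/\Lambda))m$. Hence $k=(1+O(\delta))a$, $\alpha=O(1/\Lambda)$ and $\alpha s=(1+O(\delta))\mu$.

*The conditional covariance.* For $r\in\mathcal H\setminus B$, define $M_r\in\mathbb R^A$ by
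$$M_r(\sigma)=\frac1\mu\Big(\mathbf 1\{r\in I_\sigma\}-\frac{|I_\sigma\setminus B|}{m'}\Big).$$
Then $\sum_rM_r=0$. With $\nu=\mathbb E[d\mid\mathcal F]$, we have $d-\nu=\sum_{r\in K\setminus B}M_r$. The conditional covariance matrix of this vector is $\frac{m'}{m'-1}\Gamma$, where $\Gamma=\alpha(1-\alpha)\sum_rM_rM_r^\top$.

On (11), the off-diagonal entries of $\Gamma$ are $O(1/(\mu\Lambda))$, and its diagonal entries are $(1+O(\delta))|I_\sigma\setminus B|/(\mu s)$. By Cauchy–Schwarz,
$$\sum_{\sigma\in A}|I_\sigma\cap B|\le\Big(|B|\sum_{\sigma,\sigma'\in A}|I_\sigma\cap I_{\sigma'}|\Big)^{1/2}=O(\mu s/\sqrt\Lambda).$$
Summing the diagonal, and bounding the operator norm by the largest absolute row sum, we obtain
$$\operatorname{tr}\Gamma=1+O(\delta),\qquad\|\Gamma\|_{\rm op}=O(1/\Lambda).\tag{12}$$

*The conditional mean.* Given $\sigma=X_c$, the count $C(\sigma)$ has the law of $1+\mathrm{Hyp}(n-1,a-1,b-1)$. Given $\sigma\in A\setminus\{X_c\}$, it has the law of $2+\mathrm{Hyp}(n-2,a-2,b-2)$. In both cases the mean is within 2 of $\mu$ and the variance is at most $\mu$. By (4),
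$$\mathbb E\|d\|^2\le(\mu+1)(\mu+4)/\mu^2=1+O(\delta).$$
Since $\mathbb E\|d\|^2=\mathbb E\|\nu\|^2+\mathbb E\|d-\nu\|^2$, the trace estimate in (12) forces $\mathbb E\|\nu\|^2=O(\delta)$. The vector $v$ is determined by $\mathcal F$, so the norm estimate in (12) now gives $\mathbb E\langle v,d\rangle^2=O(\delta)$.

*The length of $d$.* It remains to show that $\|d-\nu\|=1+o_P(1)$. Fix an outcome of $\mathcal F$ that satisfies (11). Following Hájek [17], we compare $d-\nu$ with $V=\sum_r\xi_rM_r$, where the $\xi_r$ are independent Bernoulli variables of mean $\alpha$.

Couple the two samples of rows so that one contains the other. Given its size $j$, their difference is a uniform $j$-subset, and $\mathbb Ej\le\sqrt k$. Thus
$$\mathbb E\|V-(d-\nu)\|^2\le\frac{\sqrt k}{m'}\sum_r\|M_r\|^2=O(1/\sqrt k)=o(1).$$
We have $\mathbb E\|V\|^2=\operatorname{tr}\Gamma$. The fourth cumulant of $\xi_r$ is at most $\alpha(1-\alpha)$, and $\|M_r\|^2\le|A|/\mu^2$. Therefore
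$$\operatorname{Var}\|V\|^2\le2\operatorname{tr}(\Gamma^2)+\alpha(1-\alpha)\sum_r\|M_r\|^4\le\Big(2\|\Gamma\|_{\rm op}+\frac{|A|}{\mu^2}\Big)\operatorname{tr}\Gamma=o(1).$$
Chebyshev's inequality completes the proof. □

**Proof of Proposition 7.** Write $c=(r,k)$ and fix $j\in J$. In column $j$, the symbol $X_c$ is equally likely to occupy each row other than $r$. So $\Pr(X_c\in L_j)=\pi_j$, and $\mathbb Ef_c(X_c)=0$.

Put $\iota=\mathbb E[1/|A|]\le1/\mu$. By column symmetry, $\Pr(\tau=X_{rj})=(1-\iota)/(b-1)$. We will show that for each row $r'\ne r$,
$$\Pr(\tau=X_{r'j})\ge\frac{1-O(1/a+1/b)}{n-1}.\tag{13}$$
Summing over the unassigned cells of column $j$ then gives
$$\Pr(\tau\in L_j)\ge\frac{1-1/\mu}b+\pi_j\big(1-O(1/a+1/b)\big),$$
which implies the proposition.

To prove (13), condition on $X$ up to permutations of the rows other than $r,r'$ and of the columns other than $k,j$. This fixes the symbols $x=X_{rk}$, $u=X_{rj}$, $v=X_{r'k}$ and $\sigma=X_{r'j}$. Note that $u,v\notin\{x,\sigma\}$. Let $\mathcal R$ and $\mathcal C$ be the sets of later symbols in the row and the column of $c$, so that $A=\{x\}\cup(\mathcal R\cap\mathcal C)$.

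Let $P_0$ be the law under which $\mathcal R$ and $\mathcal C$ are independent uniform subsets of $[n]\setminus\{x\}$ of sizes $b-1$ and $a-1$, and $\tau$ is uniform in $A$. The actual conditional law is $P_0(\,\cdot\mid E)$, where $E=\{u\in\mathcal R,\ v\in\mathcal C^*\}$. Here $\mathcal C^*=\mathcal C$ if $(r',k)$ comes after $c$. Otherwise $\mathcal C^*$ is the complement of $\mathcal C$ in $[n]\setminus\{x\}$.

Suppose first that $\sigma\ne x$ and $u\ne v$, which has probability at least $1-2/(n-1)$. We have
$$P_0(\tau=\sigma)=\frac{1-\iota}{n-1},\qquad P_0(E)=\frac{(b-1)|\mathcal C^*|}{(n-1)^2}.$$
Under $P_0$ given $\tau=\sigma$, the $n-2$ symbols other than $x,\sigma$ are exchangeable. Of these, $b-2$ lie in $\mathcal R$ and at least $(1-1/(a-1))|\mathcal C^*|$ lie in $\mathcal C^*$. Counting ordered pairs of distinct symbols gives
$$P_0(E\mid\tau=\sigma)\ge\frac{(b-3)(1-1/(a-1))|\mathcal C^*|}{(n-2)(n-3)}.$$
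By Bayes' rule, $P_0(\tau=\sigma\mid E)\ge(1-O(1/a+1/b))(1-1/\mu)/(n-1)$.

Suppose next that $\sigma=x$, which has probability $1/(n-1)$. Given $E$, the symbols other than $x,u,v$ contribute at most $(b-2)(a-1)/(n-2)\le\mu$ to the mean of $|A|$. Jensen's inequality gives $P_0(\tau=x\mid E)\ge1/(\mu+3)$.

Adding the two cases proves (13), because $1/\mu-1/(\mu+3)\le3/\mu^2=O(1/n)$ at a heavy cell. □

**Proof of Proposition 8.** We first recall a folklore fact. In any ordered rectangular array with at least $s$ rows and $t$ columns, mark the last $s$ cells of each column and the last $t$ cells of each row. Then at least $st$ cells are marked twice.

This is clear if $st=0$ or if no cell is marked exactly once. Otherwise take the latest cell that is marked exactly once. By symmetry, assume it is not marked for its column. The last $s$ cells of that column come later, so they are all marked twice. Delete the column and apply induction with $(s,t-1)$ to find $s(t-1)$ more such cells.

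Put $D_1=n^{0.99}$, and let $\mathcal E$ be the set of cells with both counts in $(D_1,n/2]$. For integers $s,t\in[n^{0.996},n/2]$ and large $n$, at least $st-2nD_1\ge st/2$ cells of $\mathcal E$ have $a\le s$ and $b\le t$. Since $1/a=\sum_{s\ge a}1/(s(s+1))$, it follows that
$$\sum_{e\in\mathcal E}\frac n{a_eb_e}\ge\frac n2\Big(\sum_{n^{0.996}\le s\le n/2}\frac1{s+1}\Big)^2=\Omega(n\ell^2).\tag{14}$$

For $e\in\mathcal E$, let $e'$ be the cell of its row with row count $2b_e$. Let $e''$ be the cell of its column with column count $2a_e$. Suppose that $e''$ precedes $e'$, and consider the $b_e$ cells $c$ in the row of $e$ with $b_e<b_c\le2b_e$. When any of them is assigned, the column of $e$ has between $a_e$ and $2a_e$ unassigned cells. Let $e$ send the charge $n/(8a_eb_e^2)$ to each such $c$. If $c$ is heavy, this charge is at most the term of $\omega_c$ that belongs to the column of $e$.

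If instead $e'$ precedes $e''$, use the transposed rule and $\omega_c^\top$. In either case $e$ sends a total charge of $n/(8a_eb_e)$, and distinct charges correspond to distinct terms.

A cell $c$ receives charges along its row only if $b_c>D_1$. There are at most $b_c$ of them, each at most $n/(2D_1b_c^2)$. The same reasoning applies along its column, so $c$ receives at most $n/D_1^2$ in total. At most $2nD$ cells are not heavy, and together they receive $O(n^2D/D_1^2)=O(n^{0.98})$. By (14), the heavy cells receive $\Omega(n\ell^2)$. □
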